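# A Short Proof of the Finite-Sample Guarantee for Instrumental-Variable System Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Zhang, Liu and Li showed that an instrumental variable estimator learns a stable linear system from noisy state observations at rate $\tilde{\mathcal O}(\sqrt{(m+n)/T})$. We give a short, self-contained proof of their theorem. After whitening by the stationary covariance, the error is a ratio of two Gaussian cross-covariance matrices, and one elementary inequality controls both. No martingale bound or separate excitation argument is needed. The proof also lowers the dimension dependence of the required trajectory length from $n(m+n)^2$ to $m+n$. The same argument gives their bias compensation bound, with a factor $\|A\|$ that the original statement omits and that we show to be necessary.

## I. Introduction

Models for prediction and control are often fitted to a single trajectory recorded by noisy sensors. When the state of a linear system is measured exactly, least squares is consistent and its finite-sample behavior is well understood [3]–[5]. Sensor noise makes least squares biased. The errors-in-variables literature has two classical remedies, instrumental variables (IV) and bias compensation (BC) [2].

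Zhang, Zhang, Liu and Li [1] analyzed both remedies for the system

$$
x_{t+1}=Ax_t+Bu_t+w_t,\qquad \hat x_t=x_t+\eta_t, \tag{1}
$$

where $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^m$. Their main theorem bounds the IV error with explicit dependence on all system constants. Its proof takes five lemmas and a corollary, and treats the noise cross terms one at a time. It also imports a self-normalized martingale inequality [6] and lower and upper bounds on the empirical state covariance [7], [4]. We know of no other proof. A related IV estimator is studied in [8] through mixing, with unspecified constants.

The closest arguments to ours are the following two. Jedra and Proutiere [5] whiten the least-squares Gram matrix and control it with the Hanson–Wright inequality [10] and a net. They retain a self-normalized bound for the noise term, and their sample threshold involves $(\sum_j\|A^j\|)^2$. Basu and Michailidis [9, Prop. 2.4] apply Hanson–Wright to cross-covariances of Gaussian time series, with a bound involving the spectral peaks of both series. Used as stated, these estimates lose powers of the stability margin that the theorem of [1] does not allow.

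In this paper we borrow both ideas and make two adjustments. First, we measure the memory of the system after whitening, where $A$ becomes a contraction. Second, we bound a cross-covariance asymmetrically, so that the memory of the instrument enters the sample threshold but not the error. The theorem then follows from one second-moment calculation (Lemma 1) and two applications of one concentration inequality (Lemma 2). Both lemmas are proved in full. The only outside facts used are the chi-square moment generating function and the size of a net of the sphere.

*Notations.* $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\sigma_j(\cdot)$ is the $j$-th largest singular value. We write $(x;u)$ for a stacked vector, and set $d=m+n$ and $k=d+\log(1/\delta)$. For a centered random matrix $M$, let

$$
\nu(M)=\sup_{\|p\|=\|c\|=1}\big(\mathbb E(p^\top Mc)^2\big)^{1/2}.
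$$

Its square is the weak variance of random matrix theory [11]. Two properties are immediate:

- $\nu(M+M')\le\nu(M)+\nu(M')$, whatever the dependence between $M$ and $M'$.
- $\nu(M)\le s$ if the columns of $M$ are independent with covariances $\preceq s^2I$.

## II. Problem Setup & Preliminary

### A. System Model & Learning Objective

The setting is that of [1]. In (1), $x_0=0$, and the vectors $u_t\sim\mathcal N(0,\Sigma_u)$, $w_t\sim\mathcal N(0,\Sigma_w)$, $\eta_t\sim\mathcal N(0,\Sigma_\eta)$, $t\ge0$, are mutually independent. We require $\phi_u:=\sigma_m(\Sigma_u)>0$, since otherwise the bounds of [1] are vacuous. The task is to estimate $E=[A\ \ B]$ in operator norm from $u_0,\dots,u_{T-1}$ and $\hat x_0,\dots,\hat x_T$.

### B. Necessary Assumptions

**Assumption 1.** For some $\psi_A\ge1$ and $\rho_A\in(0,1)$, we have $\|A^t\|\le\psi_A\rho_A^{t-1}$ for all $t\ge0$.

**Assumption 2.** The matrix $R=[B\ \ AB\ \cdots\ A^{n-1}B]$ has $\phi_R:=\sigma_n(R)>0$.

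As in [1], let $\psi_B,\psi_u,\psi_w,\psi_\eta$ be the norms of $B,\Sigma_u,\Sigma_w,\Sigma_\eta$, each replaced by $1$ if it is smaller than $1$. Let $\psi=\max\{\psi_B^2\psi_u+\psi_w,\psi_\eta\}$. We abbreviate

$$
\lambda=\min\{\phi_R^2,1\}\phi_u,\qquad \mu=\frac{\psi}{\lambda}\ge1,\qquad \tau=\frac{4}{1-\rho_A^2}\log\frac{9\mu\psi_A^4}{1-\rho_A^2}.
$$

These are an excitation level, a noise-to-excitation ratio and a memory length. With $Q=B\Sigma_uB^\top+\Sigma_w$, the norms of $Q$, $\Sigma_w$ and $\Sigma_\eta$ are at most $\psi$. Also $\|A\|\le\psi_A$. The stationary state covariance is

$$
\Gamma=\sum_{j\ge0}A^jQ(A^j)^\top .
$$

### C. The Regression Form

Put $\hat z_t=(\hat x_t;u_t)$. Then (1) gives

$$
\hat x_{t+1}=E\hat z_t+\xi_t,\qquad \xi_t=(w_t+\eta_{t+1})-A\eta_t. \tag{2}
$$

Least squares is biased because $\mathbb E\,\xi_t\hat z_t^\top=-[A\Sigma_\eta\ \ 0]$ need not vanish.

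## III. The Instrumental Variable (IV) Estimator

### A. The IV Estimator and the Idea of the Proof

With the instrument $\hat i_t=(\hat x_{t-1};u_t)$, the estimator is

$$
\hat E_{\rm IV}=\Big(\sum_{t=1}^{T-1}\hat x_{t+1}\hat i_t^\top\Big)\Big(\sum_{t=1}^{T-1}\hat z_t\hat i_t^\top\Big)^{-1}.
$$

The sums begin at $t=1$, as in the proof in [1], because $\hat x_{-1}$ is undefined.

The vectors $A^{-1}\hat x_t$ and $\hat x_{t-1}$ are two measurements of $x_{t-1}$ with independent errors. After whitening, their cross-covariance is therefore nearly the identity, so the denominator is easy to invert. The numerator of the error has mean zero. It remains only to show that both matrices are close to their means.

### B. Theoretical Guarantee for the IV Estimator

**Assumption 3.** $\phi_A:=\sigma_n(A)>0$. We write $a=\min\{\phi_A,1\}$.

**Theorem 1.** *There are absolute constants $c_1,c_2$ with the following property. Let Assumptions 1–3 hold, let $\delta\in(0,1)$, and suppose that*

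$$
T\ge c_2\,\mu\Big(\tau+\frac{\mu}{a^2}\Big)k. \tag{3}
$$

*Then, with probability at least $1-2\delta$, the estimator is well defined and*

$$
\|\hat E_{\rm IV}-E\|\le c_1\frac{\psi_A\mu}{a}\sqrt{\frac kT}. \tag{4}
$$

The main theorem of [1] is a special case. Its constants are

$$
\kappa_1=\psi_A\max\Big\{\sqrt{\tfrac{\psi}{\phi_u}},\tfrac{\psi}{\phi_u}\Big\}\sqrt{\frac{\min\{\phi_R^2,1\}\phi_u+1}{\min\{\phi_R^6,1\}\phi_u}\,\ell_1},\qquad
\kappa_2=\frac{\psi^2\psi_A^4\,\ell_2\log(9n/\delta)}{\min\{\phi_R^4,1\}\phi_u^2(1-\rho_A^2)},
$$

where

$$
\ell_1=\log\Big(\frac{5\psi\psi_A^2\,n}{(1-\rho_A^2)\delta}\log\frac4\delta\Big),\qquad
\ell_2=\log\Big(\frac{9\psi\psi_A^4\,d}{(1-\rho_A^2)\delta}\log\frac{9n}\delta\Big).
$$

**Corollary 1** (Theorem 1 of [1]). *There are absolute constants $c_1',c_2'$ with the following property. If Assumptions 1–3 hold, $\delta\in(0,1)$ and $T\ge c_2'\kappa_2\,n(m+n)^2/a^2$, then with probability at least $1-11\delta$,*

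$$
\|\hat E_{\rm IV}-E\|\le c_1'\frac{\kappa_1}{a}\sqrt{\frac{m+n}{T}}.
$$

For fixed system constants, the threshold (3) is linear in $m+n$. This order cannot be lowered, since the matrix being inverted is singular when $T\le m+n$.

### C. Proofs for Theorem 1 and Corollary 1

*Proof of Theorem 1.* We write the error in whitened coordinates (Step 1), compute second moments (Step 2), bound two deviations (Step 3), and combine them (Step 4). The unoptimized values $c_1=10^3$ and $c_2=2\cdot10^6$ will suffice. Put $N=T-1\ge T/2$ and $V=\tau+\mu/a^2$.

*Step 1: Whitening.* The following lemma, proved in Appendix I, contains all that we need about the dynamics.

**Lemma 1.** *Under Assumptions 1 and 2, $\Gamma\succeq\lambda I$. Hence $W=\operatorname{diag}(\Gamma,\Sigma_u)^{-1/2}$ satisfies $\|W\|\le\lambda^{-1/2}$. For $N\ge1$ and $h\in\{0,1\}$, the matrix $S$ with columns $W(x_t;u_{t+h})$, $0\le t<N$, satisfies*

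$$
\nu(S)\le2\sqrt\tau,\qquad 0\preceq NI-\mathbb E\,SS^\top\preceq\tau I .
$$

Take $h=1$, so that $S$ has columns $s_t=W(x_{t-1};u_t)$, $1\le t\le N$. Let $D=\operatorname{diag}(A,I_m)$, which has $\|D^{-1}\|=1/a$. Let $F$, $G$ and $\Xi$ be the matrices whose columns, for $1\le t\le N$, are

$$
\begin{aligned}
f_t&=WD^{-1}\hat z_t=s_t+W\big(A^{-1}(Bu_{t-1}+w_{t-1}+\eta_t);\,0\big),\\
g_t&=W\hat i_t=s_t+W(\eta_{t-1};\,0),
\end{aligned}
$$

and $\xi_t$, respectively. These matrices are centered and jointly Gaussian. By (2), whenever $FG^\top$ is invertible,

$$
\hat E_{\rm IV}-E=(\Xi G^\top)(FG^\top)^{-1}WD^{-1}. \tag{5}
$$

*Step 2: Second moments.* Fix $t$.

- $s_t$ depends only on $u_t$ and $\{u_j,w_j\}_{j\le t-2}$.
- $f_t-s_t$ depends only on $u_{t-1},w_{t-1},\eta_t$.
- $g_t-s_t$ depends only on $\eta_{t-1}$.
- $\xi_t$ depends only on $w_t,\eta_t,\eta_{t+1}$.

Thus the first three vectors are independent, and $\xi_t$ is independent of $g_t$. Summing over $t$ gives

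$$
\mathbb E\,FG^\top=\mathbb E\,SS^\top,\qquad \mathbb E\,\Xi G^\top=0,\qquad \mathbb E\,GG^\top\preceq(1+\mu)NI. \tag{6}
$$

Each of $F-S$ and $G-S$ has independent columns, with covariances at most $(2\mu/a^2)I$ and $\mu I$, respectively. By (2), $\Xi$ is a sum of two matrices that each have independent columns, with covariances at most $2\psi I$ and $\psi_A^2\psi I$. The triangle inequality for $\nu$, Lemma 1 and (6) now give

$$
\nu(F),\,\nu(G)\le3\sqrt V,\qquad \nu(\Xi)\le3\psi_A\sqrt\psi,\qquad \|\mathbb E\,GG^\top\|\le2\mu N. \tag{7}
$$

*Step 3: Concentration.* The next lemma, also proved in Appendix I, is our only probabilistic estimate.

**Lemma 2.** *Let $F$ and $G$ be centered, jointly Gaussian matrices with the same number of columns and at most $d$ rows each. Suppose that $b>0$ satisfies $\|\mathbb E\,GG^\top\|\le b^2$ and $k\,\nu(G)^2\le b^2$. Then, with probability at least $1-\delta$,*

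$$
\|FG^\top-\mathbb E\,FG^\top\|\le48\,\nu(F)\,b\sqrt k .
$$

By (3), $N\ge10^6\mu Vk$. In particular $\tau\le N/4$, and (7) allows the choice $b^2=2\mu N$. Apply Lemma 2 to the pairs $(F,G)$ and $(\Xi,G)$. With probability at least $1-2\delta$,

$$
\begin{aligned}
\|FG^\top-\mathbb E\,FG^\top\|&\le144\sqrt{2\mu VkN}\le N/4,\\
\|\Xi G^\top-\mathbb E\,\Xi G^\top\|&\le144\,\psi_A\sqrt{2\psi\mu kN}.
\end{aligned} \tag{8}
$$

*Step 4: Error bound.* On this event, (6) and Lemma 1 give $\|FG^\top-NI\|\le N/4+\tau\le N/2$. So $FG^\top$ is invertible, and its inverse has norm at most $2/N$. Substituting into (5),

$$
\|\hat E_{\rm IV}-E\|\le144\,\psi_A\sqrt{2\psi\mu kN}\cdot\frac2N\cdot\frac1{a\sqrt\lambda}\le576\,\frac{\psi_A\mu}{a}\sqrt{\frac kT}.\qquad\blacksquare
$$

*Proof of Corollary 1.* Since $\psi\ge\phi_u$, the constants simplify to

$$
\kappa_1=\psi_A\mu\sqrt{(1+1/\lambda)\ell_1},\qquad \kappa_2=\frac{\mu^2\psi_A^4}{1-\rho_A^2}\,\ell_2\log\frac{9n}{\delta}.
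$$

We have $k\le d\log(e/\delta)\le d\min\{\ell_1,\log(9n/\delta)\}$. Since $\log\mu\le\mu-1$ and $\ell_2\ge1$, we also have

$$
\tau\le\frac{4(\log\mu+\ell_2)}{1-\rho_A^2}\le\frac{4\mu\ell_2}{1-\rho_A^2}.
$$

Therefore

$$
\psi_A\mu\sqrt k\le\kappa_1\sqrt d,\qquad \mu\Big(\tau+\frac\mu{a^2}\Big)k\le\frac{5\kappa_2d}{a^2}. \tag{9}
$$

Theorem 1 gives the claim with $c_1'=c_1$ and $c_2'=5c_2$. $\blacksquare$

## IV. The Bias Compensation (BC) Estimator

### A. The BC Estimator

Suppose that an estimate $\hat\Sigma_\eta$ with $\|\hat\Sigma_\eta-\Sigma_\eta\|\le\epsilon_\eta$ is available. Put $J=\operatorname{diag}(\Sigma_\eta,0)$ and $\hat J=\operatorname{diag}(\hat\Sigma_\eta,0)$. Multiplying out the correction factor in [1] gives

$$
\hat E_{\rm BC}=\Big(\sum_{t=0}^{T-1}\hat x_{t+1}\hat z_t^\top\Big)\Big(\sum_{t=0}^{T-1}\hat z_t\hat z_t^\top-T\hat J\Big)^{-1}.
$$

### B. Theoretical Guarantee

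**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $c_1,c_2$ be as in the proof of Theorem 1. Suppose that $\delta\in(0,1)$, $\epsilon_\eta\le\lambda/4$ and $T\ge c_2\mu(\tau+\mu)k$. Then, with probability at least $1-2\delta$,*

$$
\|\hat E_{\rm BC}-E\|\le\frac{4\|A\|\epsilon_\eta}{\lambda}+c_1\psi_A\mu\sqrt{\frac kT}.
$$

The proof, in Appendix II, reuses Step 3.

Theorem 2 of [1] assumes $\min\{\phi_R^2,6\}\phi_u\ge32(\psi_\eta+\epsilon_\eta)$, which implies $\epsilon_\eta\le3\lambda/16$. It asserts the bound

$$
c\,\frac{\epsilon_\eta}{\lambda}+c\,\kappa_1\sqrt{\frac dT} \tag{10}
$$

with probability at least $1-9\delta$, for an absolute constant $c$, once $T$ exceeds an absolute multiple of $\kappa_2nd^2$. By (9) with $a=1$, our Theorem 2 recovers this assertion except for a factor $\|A\|$ in the first term. The proof in [1] drops the corresponding factor $\|E\|$, and (10) is false without it, as we now show.

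## V. An Example

Let $n=m=2$, let $e_1,e_2$ be the standard basis, and for $r\ge1$ take

$$
A=re_1e_2^\top,\quad B=\Sigma_w=\Sigma_\eta=I,\quad \Sigma_u=64I,\quad \hat\Sigma_\eta=I+e_2e_2^\top .
$$

Then $\phi_R=\psi_\eta=\epsilon_\eta=1$, $\lambda=64$ and $\Gamma=65\operatorname{diag}(1+r^2,1)$. All hypotheses of [1, Theorem 2] hold, with $\psi_A=r$ and $\rho_A=1/2$.

By (11) and (12) in Appendix II and the $O(\sqrt T)$ deviation bounds in (8), as $T\to\infty$,

$$
\hat E_{\rm BC}-E\ \longrightarrow\ \big[Ae_2e_2^\top(\Gamma-e_2e_2^\top)^{-1}\ \ \ 0\big]=\Big[\tfrac r{64}\,e_1e_2^\top\ \ \ 0\Big]
$$

in probability. The limit has norm $r/64=\|A\|\epsilon_\eta/\lambda$, while (10) tends to $c/64$. Taking $r>c$ and $\delta<1/9$ refutes (10). The example also shows that the first term in Theorem 2 is sharp up to the factor $4$.

## VI. Conclusion

The IV guarantee of [1] follows from a second-moment calculation for the whitened state and one inequality for Gaussian cross-covariances. These two facts also give a sample threshold linear in the dimension, and the corrected BC guarantee.

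## Appendix I: Proofs for Section III

*Proof of Lemma 1.* Keeping the first $n$ terms of the series for $\Gamma$ gives $\Gamma\succeq\phi_uRR^\top\succeq\lambda I$. Summing the whole series with Assumption 1 gives $\|\Gamma\|\le2\psi\psi_A^2/(1-\rho_A^2)$.

We pass to the classical Lyapunov coordinates $y_t=\Gamma^{-1/2}x_t$ and $H=\Gamma^{-1/2}A\Gamma^{1/2}$. Since $\mathbb E\,x_tx_t^\top=\Gamma-A^t\Gamma(A^t)^\top$, for $t,j\ge0$ we have

$$
\mathbb E\,y_ty_t^\top=I-H^t(H^t)^\top,\qquad \mathbb E\,y_{t+j}y_t^\top=H^j\,\mathbb E\,y_ty_t^\top .
$$

The first matrix is positive semidefinite, so $\|H^t\|\le1$. The second then has norm at most $\|H^j\|$.

Let $L=\log\big(9\mu\psi_A^4/(1-\rho_A^2)\big)\ge2$. Then

$$
\|H^j\|\le\sqrt{\|\Gamma\|/\lambda}\;\psi_A\rho_A^{j-1}\le e^{L/2}\rho_A^{j-1}.
$$

The right side is at most $1$ at $j_0=1+\lceil L/(2(1-\rho_A))\rceil$. Use $\|H^j\|\le1$ for $j<j_0$ and the geometric bound from $j_0$ on. This gives

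$$
\sum_{j\ge0}\|H^j\|\le j_0+\frac1{1-\rho_A}\le\frac{3+L/2}{1-\rho_A}\le\frac{2L}{1-\rho_A}\le\tau .
$$

Both claims follow from this sum. Since $x_t$ and $u_{t+h}$ are independent,

$$
NI-\mathbb E\,SS^\top=\operatorname{diag}\Big(\sum_{t<N}H^t(H^t)^\top,\,0\Big),
$$

which lies between $0$ and $\tau I$. Next, for unit vectors $p$ and $c$, the inequality $|c_sc_t|\le(c_s^2+c_t^2)/2$ gives

$$
\mathbb E\Big(\sum_tc_t\,p^\top y_t\Big)^2\le\sum_{s,t}|c_sc_t|\,\|H^{|s-t|}\|\le2\tau .
$$

So the state block of $S$ has $\nu\le\sqrt{2\tau}$. The input block has independent standard Gaussian columns, so it has $\nu\le1$. As $\tau\ge8$, we conclude that $\nu(S)\le\sqrt{2\tau}+1\le2\sqrt\tau$. $\blacksquare$

*Proof of Lemma 2.* This is the standard Gaussian Hanson–Wright computation followed by a net argument. Put $M=FG^\top-\mathbb E\,FG^\top$. We may assume $\nu(F)>0$, since otherwise $F=0$ almost surely.

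Fix unit vectors $p,q$. Write $F^\top p=P_1\zeta$ and $G^\top q=P_2\zeta$, with $P_1,P_2$ deterministic and $\zeta$ a standard Gaussian vector. The definition of $\nu$ and the hypotheses give

$$
\|P_1\|\le\nu(F),\qquad \|P_2\|\le\nu(G)\le b/\sqrt k,\qquad \|P_2\|_F^2=q^\top(\mathbb E\,GG^\top)q\le b^2 .
$$

Let $\theta=\sqrt k/(4\nu(F)b)$, and let $K$ be the symmetric part of $\theta P_1^\top P_2$. Then $\theta\,p^\top Mq=\zeta^\top K\zeta-\operatorname{tr}K$. The eigenvalues $\beta_j$ of $K$ satisfy

$$
|\beta_j|\le\theta\|P_1\|\|P_2\|\le\tfrac14,\qquad \sum_j\beta_j^2\le\theta^2\|P_1\|^2\|P_2\|_F^2\le\tfrac k{16}.
$$

Diagonalize $K$ and use $\mathbb E\,e^{\beta\chi_1^2}=(1-2\beta)^{-1/2}$. Since $-\beta-\frac12\log(1-2\beta)\le2\beta^2$ for $|\beta|\le1/4$,

$$
\log\mathbb E\,e^{\theta p^\top Mq}=\sum_j\Big(-\beta_j-\tfrac12\log(1-2\beta_j)\Big)\le\frac k8 .
$$

By Markov's inequality, $\mathbb P(\theta\,p^\top Mq>6k)\le e^{-5k}$.

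A unit sphere in at most $d$ dimensions has a $1/4$-net of at most $9^d$ points [12, Cor. 4.2.13]. Take such nets for $p$ and for $q$. Moving a maximizing pair $(p,q)$ to the nets changes $p^\top Mq$ by at most $\|M\|/2$. Hence $\|M\|$ is at most twice the maximum of $p^\top Mq$ over the nets. A union bound gives

$$
\mathbb P\big(\|M\|>12k/\theta\big)\le81^de^{-5k}\le\delta .
$$

Finally, $12k/\theta=48\,\nu(F)\,b\sqrt k$. $\blacksquare$

## Appendix II: Proof of Theorem 2

Let $G$ and $\Xi$ have columns $W\hat z_t$ and $\xi_t$ for $0\le t<T$. Let $S$ be the matrix of Lemma 1 with $h=0$ and $N=T$. The columns of $G-S$ are $W(\eta_t;0)$, so

$$
\mathbb E\,GG^\top=\mathbb E\,SS^\top+TWJW,\qquad \mathbb E\,\Xi G^\top=-TEJW .
$$

As in Step 2, (7) holds with $F=G$, $N=T$ and $V=\tau+\mu$. Step 3 used only (7) and $N\ge10^6\mu Vk$. Hence $\tau\le T/4$, and (8) holds with probability at least $1-2\delta$.

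By (2), whenever the inverse exists,

$$
\hat E_{\rm BC}-E=M_1M_2^{-1}W, \tag{11}
$$

where

$$
\begin{aligned}
M_1&=\Xi G^\top+TE\hat JW=(\Xi G^\top-\mathbb E\,\Xi G^\top)+TE(\hat J-J)W,\\
M_2&=GG^\top-TW\hat JW=(GG^\top-\mathbb E\,GG^\top)+\mathbb E\,SS^\top-TW(\hat J-J)W .
\end{aligned} \tag{12}
$$

On the event (8),

$$
\|M_2-TI\|\le T/4+\tau+T\epsilon_\eta/\lambda\le3T/4,
$$

so $\|M_2^{-1}\|\le4/T$. Also $GG^\top\succeq(T/2)I$, so the least-squares matrix in the original definition of the estimator is invertible too. Since $E(\hat J-J)=[A(\hat\Sigma_\eta-\Sigma_\eta)\ \ 0]$, we obtain

$$
\|\hat E_{\rm BC}-E\|\le\Big(144\,\psi_A\sqrt{2\psi\mu kT}+\frac{T\|A\|\epsilon_\eta}{\sqrt\lambda}\Big)\frac4{T\sqrt\lambda}\le10^3\,\psi_A\mu\sqrt{\frac kT}+\frac{4\|A\|\epsilon_\eta}{\lambda}.\qquad\blacksquare
$$
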